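# Pairs of spectra determine the minimax exponent of stationary policy evaluation under contracting hidden dynamics with rare restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a long-run policy value from one randomized trajectory of length $T$ in a partially observed Markov decision process. Action probabilities are known, likelihood ratios are at most $L>1$, and rewards lie in $[0,1]$. The target-policy state kernel belongs to a given class of uniformly total-variation contracting kernels, up to a restart of probability at most $1/\log T$ per period. Many standard classes already contain these restarts.

We determine the minimax exponent for every such class, in the worst case over rewards, observations and policies. The mean-squared error is $T^{-\beta+o(1)}$. Here $\beta$ is the infimum, over pairs of limit spectra of the class, of the probability that planar Brownian motion started at $1$ reaches radius $\sqrt L$ without meeting either spectrum.

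The exponent equals one exactly when every limit spectrum has zero logarithmic capacity. The risk is $O(T^{-1})$ exactly when the kernels satisfy polynomial identities of bounded degree. One linear-programming estimator, given only the contraction and overlap bounds, attains each of these two rates whenever it is attainable. The same pair formula gives the optimal length exponent of honest confidence intervals and decides which exponents can be attained adaptively.

## 1 Introduction

This paper determines the minimax exponent of stationary policy evaluation for an arbitrary class of uniformly contracting hidden dynamics, provided rare restarts are admitted. One trajectory of length $T$ is recorded, with the state hidden in whole or in part. Actions are randomized with known probabilities, and target-to-behavior likelihood ratios are at most $L=e^{\zeta}>1$. The estimand is the stationary mean reward of a target policy whose state kernel contracts total variation by the factor $\alpha=e^{-1/t_0}$.

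Earlier work settles two extremes. With no further restriction, the minimax mean-squared error has order $T^{-2/(2+t_0\zeta)}$ [Hu and Wager, 2023]. With four joint states it has order $T^{-1}$ [CausalSmith, 2026]. These results leave open which property of the hidden dynamics accounts for the difference, and which rates lie in between.

The answer is spectral. A class $\mathcal P$ of kernels has a family of *limit spectra*. These are the sets of approximate eigenvalues of its members and of sequences of its members, with the stationary eigenvalue removed. Theorem 1 shows that the minimax risk is $T^{-\beta(\mathcal P)+o(1)}$, where

$$
\beta(\mathcal P)=\inf_{E,E'}\ \Pr\bigl\{\text{Brownian motion from }1\text{ reaches }|z|=\sqrt L\text{ before }E\cup E'\bigr\}
$$

and $E,E'$ range over the limit spectra. The statement allows the kernel to restart with probability at most $1/\log T$. This changes nothing for classes defined by a number of states, a rank, or a density bound. A circle of radius $\alpha$ gives the exponent of Hu and Wager. A finite set is never hit and gives exponent one.

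Three further results hold in the same setting.

- The risk is bounded on both sides, up to logarithmic factors, by moduli of the action-weighted reward moments. The two moduli coincide for classes closed under restarts (Theorem 2).
- The rate $T^{-1+o(1)}$ is attainable if and only if all limit spectra have zero capacity. The rate $T^{-1}$ is attainable if and only if the kernels are algebraic of bounded degree (Theorem 3). A finite recurrence of the kind used in the four-state result is therefore necessary for a parametric rate.
- Taking the two spectra from different classes gives the optimal length exponent of honest intervals, and an exact criterion for adaptation of exponents (Theorem 4).

The starting point is the pair polynomial of CausalSmith [2026], which compares two four-state models through the product of their transient characteristic polynomials. We compare two arbitrary models through the difference of their resolvents. For the converse, duality turns the same potential-theoretic inequality into two reward functions, and a rare restart hides everything about them except their first moments.

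Sections 2–4 give related work, the setup and the results. Section 5 computes examples, and Section 6 records limitations. The appendices contain the proofs.

## 2 Related work

The closest results are those of Hu and Wager [2023] and CausalSmith [2026]. Our weighted moments are the partial-history importance weights of the former, and the comparison of two realizations comes from the latter. Earlier, Dann et al. [2021] used the Cayley–Hamilton theorem to extrapolate weighted rewards in episodic low-rank models. They obtained root-$n$ bounds and refinements that depend on the eigenvalues. Each of these works treats a particular family of dynamics. We know of no earlier characterization for arbitrary classes, and no earlier necessary and sufficient condition for the parametric rate.

Other guarantees rest on informative observations. Examples include full observation [Kallus and Uehara, 2022], future-dependent value functions [Uehara et al., 2023], revealing conditions [Zhang and Jiang, 2025], and coverings of the belief space [Zhu and Lu, 2026]. We restrict only the hidden dynamics.

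Moduli of continuity describe minimax risks in Donoho and Liu [1991]. Between-class moduli for nonconvex spaces, confidence intervals and adaptation are due to Cai and Low [2004a,b, 2005]. Theorems 2 and 4 follow their pattern. What has to be shown here is that a first-moment modulus governs the entire dependent trajectory, and that it can be evaluated for every class.

Harmonic measure is the classical exponent of stable analytic continuation [Trefethen, 2020]. Complex analysis and duality give statistical rates in Polyanskiy et al. [2017], and potential theory describes polynomial matrix iterations in Driscoll et al. [1998]. Halmos [1971] identified zero spectral capacity with approximate algebraicity. Pommerenke [1973] proved convergence in capacity of Padé approximants when the singular set has zero capacity. Theorem 3(i) is a statistical counterpart of these two results.

Our limit spectra are a sequential form of pseudospectra [Trefethen and Embree, 2005]. The choice of one initial law that detects many approximate eigenvectors is related to Müller [1992]. Algorithm 2 draws on reproducing filters (see Ostrovskii [2024] and the work of Juditsky and Nemirovski described there), on minimax value intervals [Jiang and Huang, 2020], and on Lepski [1990].

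## 3 Setup and assumptions

Fix $t_0>0$ and $\zeta>0$, and put $\alpha=e^{-1/t_0}$ and $L=e^\zeta$. Measures act on kernels from the left and functions from the right. State spaces are standard Borel and have at least two points. Total variation takes values in $[0,1]$.

At time $t$ the system is in state $S_t$. The statistician sees a function $X_t$ of $S_t$, an action $A_t$ from a finite set, and a reward $Y_t\in[0,1]$. Let $\mathcal F_t^-$ be generated by $S_t$ and all earlier states, actions and rewards. The target policy $e(a\mid x)$ is known.

**Assumption 1** (Time-homogeneous law). Given $\mathcal F_t^-$ and $A_t$, the pair $(Y_t,S_{t+1})$ has law $K(\cdot\mid S_t,A_t)$.

**Assumption 2** (Known sequential assignment). $\Pr(A_t=a\mid\mathcal F_t^-)=b_t(a)$, where $b_t$ is a known function of the observed history, including $X_t$.

**Assumption 3** (Action overlap). $e(a\mid X_t)\le L\,b_t(a)$ for all $a$ and $t$.

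Averaging $K$ over the target policy gives a state kernel $P_e$ and a mean reward function $r_e$. Call a Markov kernel $P$ *contracting* if any two of its rows are within total variation $\alpha$. It then has a unique stationary law $\pi_P$.

**Assumption 4** (Target contraction). $P_e$ is contracting.

The estimand is $\theta=\pi_{P_e}r_e$.

**Definition 1** (Dynamics classes and restarts). A *dynamics class* $\mathcal P$ is a nonempty family of contracting kernels, possibly on different state spaces. For $\kappa\in[0,1]$, the class $\mathcal P^\kappa$ consists of the kernels

$$
(1-u)P(s,\cdot)+u\,\nu P,\qquad P\in\mathcal P,\quad 0\le u\le\kappa,\quad \nu\text{ a probability law}.
$$

The class is *closed under restarts* if $\mathcal P^1=\mathcal P$.

Each row of a restarted kernel is a mixture of rows of $P$. Restarts therefore preserve the state space, rank bounds, contraction, and every constraint on rows that is stable under mixtures.

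**Definition 2** (Experiment class and minimax risk). Put $\kappa_T=1/\log T$. The class $\mathcal M_T(\mathcal P)$ contains all experiments of length $T$ that satisfy Assumptions 1–4 and have $P_e\in\mathcal P^{\kappa_T}$. Its minimax risk is

$$
R_T(\mathcal P)=\inf_{\hat\theta}\ \sup_{\mathcal M_T(\mathcal P)}\mathbb E(\hat\theta-\theta)^2,
$$

where estimators use the observed trajectory and the policies.

The upper bounds need neither a stationary start nor mixing under the behavior policy. All lower bounds use two actions, independent randomization, a stationary start and a contracting behavior kernel. The results are therefore unchanged if these conditions are imposed.

## 4 Main results

Let $\mathcal B$ be the Banach space of bounded measurable complex functions modulo constants, normed by $\operatorname{osc}f=\sup_{s,s'}|f(s)-f(s')|$. A contracting kernel acts on $\mathcal B$ with norm at most $\alpha$. Define

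$$
\phi_P(z)=\inf\{\operatorname{osc}(zf-Pf):\operatorname{osc}f=1\},\qquad |z|\le1 .
$$

These functions are $1$-Lipschitz and satisfy $|z|-\alpha\le\phi_P(z)\le|z|+\alpha$. By the Arzelà–Ascoli theorem, the uniform closure $\Phi(\mathcal P)$ of $\{\phi_P:P\in\mathcal P\}$ is compact.

**Definition 3** (Limit spectra). A *limit spectrum* of $\mathcal P$ is the zero set of a function in $\Phi(\mathcal P)$. The family of limit spectra is $\Sigma(\mathcal P)$.

Every limit spectrum is a compact subset of $\{|z|\le\alpha\}$, symmetric under conjugation. A class with one member has one limit spectrum, the approximate point spectrum of that kernel on $\mathcal B$.

**Definition 4** (Escape exponent). For compact $F\subset\{|z|<1\}$, let $h(F)$ be the probability that planar Brownian motion started at $1$ reaches $\{|z|=\sqrt L\}$ before $F$. Put

$$
\beta(\mathcal P,\mathcal P')=\inf\{h(E\cup E'):E\in\Sigma(\mathcal P),\ E'\in\Sigma(\mathcal P')\},\qquad \beta(\mathcal P)=\beta(\mathcal P,\mathcal P).
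$$

**Theorem 1** (Minimax exponent). *For every dynamics class $\mathcal P$, the risk in Definition 2 satisfies*

$$
R_T(\mathcal P)=T^{-\beta(\mathcal P)+o(1)} .
$$

The estimator uses only weighted reward means.

**Definition 5** (Observable moments). Put $k_T=\lceil\zeta^{-1}\log T\rceil$, and take $T$ large enough that $k_T\le T/2$. For $0\le k\le k_T$, let

$$
Z_t(k)=Y_{t+k}\prod_{j=t}^{t+k}\frac{e(A_j\mid X_j)}{b_j(A_j)},\qquad \hat m_k=\frac1{T-k_T}\sum_{t=1}^{T-k_T}Z_t(k).
$$

**Definition 6** (Realizations and the pair modulus). A *realization* in $\mathcal P$ is a triple $x=(P,\nu,r)$, where $P\in\mathcal P$, $\nu$ is a probability law, and $r$ is measurable with values in $[0,1]$. Its moments are $m_k(x)=\nu P^kr$ and its value is $\theta(x)=\pi_Pr$. Define

$$
\omega(\epsilon;\mathcal P,\mathcal P')=\sup\Bigl\{|\theta(x)-\theta(x')|:\sum_{k\ge0}L^{-k/2}|m_k(x)-m_k(x')|\le\epsilon\Bigr\},
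$$

where $x$ and $x'$ range over realizations in $\mathcal P$ and $\mathcal P'$.

**Algorithm 1** (Moment interval).

1. Put $\epsilon_T=T^{-1/2}\log^4T$. Call a realization $x$ in $\mathcal P^{\kappa_T}$ *feasible* if $\sum_{k\le k_T}L^{-k/2}|m_k(x)-\hat m_k|<\epsilon_T$.
2. Let $I_T$ be the smallest closed interval containing the values of all feasible realizations. If there are none, put $I_T=[0,1]$.
3. Output $I_T$ and its midpoint.

The output is measurable because each feasibility condition defines an open set of moment vectors.

**Theorem 2** (Finite-sample characterization). *There are positive constants $c,C,T_0$, depending only on $\alpha$ and $L$, such that every dynamics class and every $T\ge T_0$ satisfy*

$$
\frac{c}{\log^6T}\ \omega(T^{-1/2};\mathcal P,\mathcal P)^2\ \le\ R_T(\mathcal P)\ \le\ C\log^8T\ \ \omega(T^{-1/2};\mathcal P^{\kappa_T},\mathcal P^{\kappa_T})^2 .
$$

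*The midpoint of $I_T$ attains the upper bound.*

For a class closed under restarts the two moduli agree. No other feature of the trajectory can then improve the minimax risk by more than a power of $\log T$, even if the class changes with $T$.

The next estimator is not told the class. It solves $O(\log T)$ linear programs, each with $O(\log T)$ variables and constraints.

**Algorithm 2** (Hankel game estimator). Put $B=(1+\alpha)/(1-\alpha)$ and $\Lambda=(BL)^2$.

1. For $0\le n\le k_T/2$, let $\mathcal Q_n=\{q\in\mathbb R^{n+1}:\sum_i q_i=1,\ \sum_i|q_i|\le B^n\}$, and compute
$$
\hat\theta_n=\min_{q\in\mathcal Q_n}\ \max_{q'\in\mathcal Q_n}\ \sum_{i,j=0}^nq_iq'_j\,\hat m_{i+j}.
$$
2. Over $y\in[0,1]$ and $0\le n\le k_T/2$, minimize
$$
\Psi(y,n)=\Lambda^n\Bigl(T^{-1/2}+\max_{n\le j\le k_T/2}\Lambda^{-j}|y-\hat\theta_j|\Bigr).
$$
3. Output $y$ from the lexicographically first minimizer.

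Call $\mathcal P$ *uniformly algebraic* if, for some $d$, each $P\in\mathcal P$ satisfies $p(P)=0$ on $\mathcal B$ for a nonzero polynomial $p$ of degree at most $d$. The polynomial may depend on $P$.

**Theorem 3** (Parametric and nearly parametric rates). *Let $\mathcal P$ be a dynamics class.*

(i) *$R_T(\mathcal P)=T^{-1+o(1)}$ if and only if every limit spectrum of $\mathcal P$ has zero logarithmic capacity.*

(ii) *$R_T(\mathcal P)=O(T^{-1})$ if and only if $\mathcal P$ is uniformly algebraic. Otherwise $T R_T(\mathcal P)\to\infty$. This part also holds when no restarts are allowed.*

*In each case, Algorithm 2 attains the stated rate uniformly over $\mathcal M_T(\mathcal P)$ whenever the condition holds.*

**Theorem 4** (Honest intervals and adaptation).

(i) *For large $T$, the interval $I_T$ covers $\theta$ with probability at least $1-1/T$ throughout $\mathcal M_T(\mathcal P)$. For every nonempty subclass $\mathcal P_0\subset\mathcal P$,*
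$$
\sup_{\mathcal M_T(\mathcal P_0)}\mathbb E|I_T|\le T^{-\beta(\mathcal P_0,\mathcal P)/2+o(1)} .
$$
*For any interval with coverage at least $2/3$ throughout $\mathcal M_T(\mathcal P)$, the corresponding supremum is at least $T^{-\beta(\mathcal P_0,\mathcal P)/2-o(1)}$.*

(ii) *Let $\mathcal P_1,\mathcal P_2,\dots$ be dynamics classes and let $\gamma_1,\gamma_2,\ldots\in[0,1]$. There is one estimator whose maximal risk on $\mathcal M_T(\mathcal P_i)$ is at most $T^{-\gamma_i+o(1)}$ for every $i$ if and only if*
$$
\min(\gamma_i,\gamma_j)\le\beta(\mathcal P_i,\mathcal P_j)\qquad\text{for all }i,j .
$$

## 5 Discussion

The formula can be evaluated for concrete hidden dynamics. Call a nonnegative kernel $U$ *$M$-dominated* if $U(s,\cdot)\le M\mu$ for all $s$ and some probability law $\mu$. The law $\mu$ is unknown and may depend on $U$.

**Proposition 1** (Four classes). *Fix $0<a\le\alpha$, $M\ge1$ and $d\ge1$. Each of the following classes of contracting kernels is closed under restarts and has the stated exponent. Throughout, $U$ is $M$-dominated.*

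| | Class | Exponent |
|---|---|---|
| (a) | All kernels, or all finite-state kernels | $2/(2+t_0\zeta)$ |
| (b) | $P=N+U$, with $N\ge0$ of row mass at most $a$ | $2\log(1/a)\big/\bigl(2\log(1/a)+\zeta\bigr)$ |
| (c) | $P(s,\cdot)=\ell(s)\delta_s+U(s,\cdot)$, with $0\le\ell\le a$ | $h([0,a])$ |
| (d) | As in (c), with $\ell$ taking at most $d$ unknown values | $1$ |

In (b) the mixing time drops out of the exponent, and only the undominated part of the dynamics matters. Classes (c) and (d) describe a hidden state that stays put for a random time and then jumps. A continuum of holding probabilities costs a power of $T$, while a bounded number of them does not. The operators in (d) need not be compact and can have essential spectral radius $a$. Thus neither compactness nor the essential spectral radius characterizes the nearly parametric regime.

Both spectra in Theorem 1 are needed. The proof of Proposition 1 constructs, for each compact interval $H\subset[0,\alpha]$, a kernel $P_H$ whose limit spectrum is $H$ together with a countable set. For disjoint nondegenerate intervals $H$ and $H'$,

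$$
\beta(\{P_H,P_{H'}\})=h(H\cup H')<\min\bigl(\beta(\{P_H\}),\beta(\{P_{H'}\})\bigr).
$$

The inequality is strict because Brownian motion can touch one interval and escape without touching the other. So one bit of uncertainty about the dynamics can cost a power of $T$. On the other hand, a union bound gives $1-\beta(\mathcal P)\le2\sup_{E\in\Sigma(\mathcal P)}(1-h(E))$ for every class. Passing from one spectrum to two at most doubles the loss in the exponent.

Estimation and inference respond differently to an unknown number of hidden states. Algorithm 2 has risk $O(T^{-1})$ for each fixed number of states, with no logarithmic penalty. An interval that is honest over all finite-state models has worst-case expected length at least $T^{-1/(2+t_0\zeta)-o(1)}$ even on the two-state subclass. This follows from Theorem 4(i), since the finite-state class has a limit spectrum containing the circle of radius $\alpha$.

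## 6 Limitations and future work

The lower bounds in Theorems 1, 2, 3(i) and 4 use restarts. If a class is not closed under restarts and none are permitted, the upper bounds remain valid, but we do not claim that they are sharp. Theorem 3(ii) is unaffected.

The risk is a worst case over observation maps and policies, and informative observations may permit faster rates. The target policy depends only on the current observation.

The $o(1)$ term in Theorem 1 depends on the class, and the logarithmic powers in Theorem 2 are not optimized. No running-time bound is claimed for Algorithm 1. Algorithm 2 is tractable, but its guarantee is stated only for exponent one. A tractable procedure for general intermediate exponents is left open.

# Appendices

## A Proofs and verification scope

We first evaluate the pair modulus. We then control the empirical moments and embed a pair of realizations in two nearly indistinguishable experiments.

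### A.1 Resolvents and the pair modulus

Operator norms refer to $\mathcal B$ unless stated otherwise. A difference of two probability laws is a functional of norm at most one on $\mathcal B$. If $\pi_Pf=0$, then

$$
\tfrac12\operatorname{osc}f\le\|f\|_\infty\le\operatorname{osc}f. \tag{1}
$$

Scaling the rewards, and using constant rewards, shows that for any two classes

$$
\omega(u\epsilon)\le u\,\omega(\epsilon)\quad(u\ge1),\qquad \omega(\epsilon)\ge(1-L^{-1/2})\epsilon\quad(\epsilon\le1). \tag{2}
$$

We use the two-constants theorem [Ransford, 1995, §4.3], with harmonic measure interpreted through Brownian motion. Let $F\subset\{|z|<1\}$ be compact, and let $\Omega_F$ be the component of $\{|z|<\sqrt L\}\setminus F$ containing $1$. Suppose $G$ is holomorphic on $\Omega_F$ and continuous on its closure. If $|G|\le c_1$ on $F\cap\partial\Omega_F$ and $|G|\le c_2$ on $|z|=\sqrt L$, with $c_1,c_2>0$, then

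$$
|G(1)|\le c_1^{1-h(F)}c_2^{h(F)}. \tag{3}
$$

A restart of $P$ with probability $u$ acts on $\mathcal B$ as $(1-u)P$, so it changes $\phi_P$ by at most $u$. This gives a *covering principle*. Assign a radius $c_\phi>0$ to each $\phi\in\Phi(\mathcal P)$. Then there is $\kappa>0$ such that finitely many of the corresponding open balls cover $\{\phi_Q:Q\in\mathcal P^\kappa\}$. To see this, cover the compact set $\Phi(\mathcal P)$ by finitely many balls of half the radius, and let $\kappa$ be the smallest half-radius. The same argument applies to $\Phi(\mathcal P)\times\Phi(\mathcal P')$.

**Lemma 1** (Local resolvent bound). *Let $\phi\in\Phi(\mathcal P)$ have zero set $E$. Let $Z\subset\mathbb C\setminus E$ be closed, connected and unbounded. There is $c>0$ such that every contracting $Q$ with $\|\phi_Q-\phi\|_\infty<c$ satisfies $\|(z-Q)^{-1}\|\le1/c$ for all $z\in Z$.*

*Proof.* Choose $c\le1-\alpha$ such that $\phi\ge2c$ on $Z\cap\{|z|\le1\}$. Then $z-Q$ is bounded below by $c$ for every $z\in Z$; outside the unit disk this follows from $\|Q\|\le\alpha$. Wherever $z-Q$ is invertible on $Z$, its inverse thus has norm at most $1/c$. Invertibility then persists at all points within distance less than $c$. The points of invertibility are therefore open and closed in $Z$. They include every point of modulus greater than $\alpha$, so they exhaust $Z$. ∎

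**Lemma 2** (Upper modulus). *If $0<\gamma<\beta(\mathcal P,\mathcal P')$, there are $\kappa>0$ and $C$ such that $\omega(\epsilon;\mathcal P^\kappa,\mathcal P'^\kappa)\le C\epsilon^\gamma$ for all $\epsilon\in(0,1]$.*

*Proof.* 1. *Localization.* Fix $(\phi,\phi')\in\Phi(\mathcal P)\times\Phi(\mathcal P')$. Let $F$ be the union of the two zero sets, and let $F_\eta$ be its closed $\eta$-neighborhood. A Brownian path stopped on the outer circle is compact. If it misses $F$, it misses $F_\eta$ for small $\eta$. Hence $h(F_\eta)\uparrow h(F)$ as $\eta\downarrow0$.

Choose $\eta<1-\alpha$ with $h(F_\eta)>\gamma$. Let $Z$ be the closure of the unbounded component of $\mathbb C\setminus F_\eta$. Lemma 1 supplies one constant $c$ for both $\phi$ and $\phi'$.

2. *Analytic continuation.* Consider realizations $x=(Q,\nu,r)$ and $x'=(Q',\nu',r')$ with $\phi_Q$ and $\phi_{Q'}$ within $c$ of $\phi$ and $\phi'$. Define

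$$
G(z)=\theta(x)-\theta(x')+(z-1)\bigl[(\nu-\pi_Q)(z-Q)^{-1}r-(\nu'-\pi_{Q'})(z-Q')^{-1}r'\bigr].
$$

This function is holomorphic near $Z$, and $G(1)=\theta(x)-\theta(x')$. On $Z\cap\{|z|\le\sqrt L\}$ it is bounded by $C_1=1+2(\sqrt L+1)/c$. Since $(\nu-\pi_Q)Q^kr=m_k(x)-\theta(x)$, the Neumann series gives

$$
G(z)=(z-1)\sum_{k\ge0}\bigl(m_k(x)-m_k(x')\bigr)z^{-k-1},\qquad |z|>1 .
$$

Under the constraint in Definition 6, $|G|\le2\epsilon$ on $|z|=\sqrt L$. Applying (3) with $F_\eta$ yields $|G(1)|\le2C_1\epsilon^\gamma$.

3. *Uniformity.* The covering principle reduces $\mathcal P^\kappa\times\mathcal P'^\kappa$ to finitely many such neighborhoods. Take the largest constant. ∎

**Lemma 3** (Lower modulus). *Let $E\in\Sigma(\mathcal P)$ and $E'\in\Sigma(\mathcal P')$. There is $c>0$ such that, for all small $\epsilon$,*

$$
\omega(\epsilon;\mathcal P,\mathcal P')\ge c\,\epsilon^{h(E\cup E')}\big/\log^2(1/\epsilon).
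$$

*Proof.* 1. *Transients that imitate a constant.* Put $F=E\cup E'$, $\Delta=\epsilon^{h(F)}$, $k_*=\lceil2\zeta^{-1}\log(1/\epsilon)\rceil$ and $n=2k_*+3$. For a nonzero polynomial $q(z)=\sum_{k\le k_*}q_kz^k$, let

$$
c_1=\max_F|q|+\epsilon\sum_k|q_k|L^{k/2}.
$$

Inequality (3), with $c_2=c_1/\epsilon$, gives $\Delta|q(1)|\le c_1$.

As a function of $q$, $c_1$ is the support function of a compact balanced convex subset of $\mathbb C^{k_*+1}$. That set is the sum of the convex hull of $\{u(\lambda^k)_k:|u|\le1,\ \lambda\in F\}$ and the box $\{v:|v_k|\le\epsilon L^{k/2}\}$. By separation, it contains $(\Delta,\dots,\Delta)$. Carathéodory's theorem then gives $\lambda_1,\dots,\lambda_n\in F$ and complex $u_i$ with

$$
\sum_i|u_i|\le1,\qquad\Bigl|\sum_iu_i\lambda_i^k-\Delta\Bigr|\le\epsilon L^{k/2}\quad(0\le k\le k_*). \tag{4}
$$

2. *Approximate eigenfunctions.* Let $\mathcal I=\{i:\lambda_i\in E\}$ and $\tau=(1-\alpha)\epsilon/(7n^2)$. By Definition 3, a single $P\in\mathcal P$ has $\phi_P(\lambda_i)<\tau$ for all $i\in\mathcal I$. Choose $f_i$ with $\operatorname{osc}f_i=1$, $\pi_Pf_i=0$ and $\operatorname{osc}(Pf_i-\lambda_if_i)<\tau$. Telescoping and (1) give

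$$
\|P^kf_i-\lambda_i^kf_i\|_\infty\le k\alpha^{k-1}\tau\le\frac{\epsilon}{7n^2}\qquad(k\ge0).
$$

3. *One initial law.* By (1) there are states $s_i$ with $|f_i(s_i)|\ge1/3$. Draw independent weights $w_j$, $j\in\mathcal I$, uniformly on $[0,1]$. Conditioning on all weights except $w_i$ shows that

$$
\Pr\Bigl\{\Bigl|\sum_jw_jf_i(s_j)\Bigr|\le\frac1{7n}\Bigr\}\le\frac6{7n}.
$$

Some choice of weights avoids all these events. The law $\nu$ proportional to $\sum_jw_j\delta_{s_j}$ then has $|\nu f_i|\ge1/(7n^2)$ for each $i\in\mathcal I$. The function $f=\operatorname{Re}\sum_{i\in\mathcal I}u_if_i/(\nu f_i)$ satisfies

$$
\|f\|_\infty\le7n^2,\qquad\pi_Pf=0,\qquad\Bigl|\nu P^kf-\operatorname{Re}\sum_{i\in\mathcal I}u_i\lambda_i^k\Bigr|\le\epsilon\quad(k\ge0).
$$

If $\mathcal I$ is empty, take $f=0$ and any $P$ and $\nu$. The remaining $\lambda_i$ lie in $E'$. The same construction applied to them gives $P'\in\mathcal P'$, $\nu'$ and $f'$.

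4. *The two realizations.* Put $\delta=1/(16n^2)$, $r=\frac12+\delta f$ and $r'=\frac12+\delta(\Delta-f')$. Both rewards lie in $[0,1]$, and the values differ by $\delta\Delta$. By (4), the $k$th moments differ by at most $3\delta\epsilon L^{k/2}$ for $k\le k_*$. They differ by at most $4\delta$ for every $k$. Since $L^{-k_*/2}\le\epsilon$, the sum in Definition 6 is at most

$$
3\delta\epsilon(k_*+1)+\frac{4\delta\epsilon}{\sqrt L-1}.
$$

This is at most $\epsilon$ when $\epsilon$ is small. Finally, $\delta$ has order $\log^{-2}(1/\epsilon)$. ∎

### A.2 Intervention moments and trajectory dependence

Let $\hat\nu$ be the empirical law of the unobserved states $S_1,\dots,S_{T-k_T}$. The random realization $\bar x=(P_e,\hat\nu,r_e)$ has value $\theta$. Write $\bar m_k$ for its moments.

**Lemma 4** (Moment error). *Under Assumptions 1–3, there is $C$ depending only on $L$ such that, for $k\le k_T$ and $u\ge1$,*

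$$
\Pr\bigl\{|\hat m_k-\bar m_k|>Cu(k+1)\sqrt{L^k/T}\bigr\}\le2(k+1)e^{-u}.
$$

*Proof.* Conditioning on $\mathcal F_j^-$ for $j=t+k,\dots,t$ replaces each weighted action by a target action. Hence

$$
\mathbb E[Z_t(k)\mid\mathcal F_t^-]=(P_e^kr_e)(S_t).
$$

Also $0\le Z_t(k)\le L^{k+1}$, so the conditional variance is at most $L^{k+1}$.

The score $Z_t(k)$ is $\mathcal F_{t+k+1}^-$-measurable. Within each residue class of $t$ modulo $k+1$, the centered scores are therefore martingale differences. They are bounded by $L^{k+1}$ and have total conditional variance at most $TL^{k+1}$. By Freedman's inequality [Freedman, 1975], with probability at least $1-2e^{-u}$ their sum has modulus at most

$$
\sqrt{2uTL^{k+1}}+\tfrac23uL^{k+1}.
$$

Since $L^k\le LT$, this is at most a constant times $u\sqrt{TL^k}$. Sum over the $k+1$ classes and divide by $T-k_T\ge T/2$. ∎

Two consequences will be used. First, take $u=2\log T$. For large $T$, the event

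$$
\mathcal G=\Bigl\{\sum_{k\le k_T}L^{-k/2}|\hat m_k-\bar m_k|<\epsilon_T\Bigr\}
$$

has probability at least $1-1/T$. Second, integrating the tails shows that $\xi=\max_{k\le k_T}L^{-k}|\hat m_k-\bar m_k|$ satisfies

$$
\mathbb E\xi^4\le CT^{-2}\sum_{k\ge0}(k+1)^5L^{-2k}\le C'T^{-2}. \tag{5}
$$

### A.3 The testing pair

Close first moments do not by themselves make trajectories close, because correlations between rewards carry information. The next construction restarts the state whenever an informative reward is emitted.

**Lemma 5** (Testing pair). *There are $c>0$ and $T_0$, depending only on $\alpha$ and $L$, with the following property. For any dynamics classes $\mathcal P,\mathcal P'$ and $T\ge T_0$, there are experiments in $\mathcal M_T(\mathcal P)$ and $\mathcal M_T(\mathcal P')$ with the same policies such that:*

- *their observed laws have relative entropy at most $\kappa_T/3$;*
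- *their values differ by at least $c\,\omega(T^{-1/2};\mathcal P,\mathcal P')/\log^3T$.*

*Proof.* 1. *The experiments.* Write $\omega$ for the modulus in the statement. Choose realizations $x=(P,\nu,r)$ and $x'$ whose differences $D_k=m_k(x)-m_k(x')$ and $D_\infty=\theta(x)-\theta(x')$ satisfy

$$
\sum_kL^{-k/2}|D_k|\le T^{-1/2},\qquad|D_\infty|\ge\omega/2 .
$$

Let $\kappa\in(0,\kappa_T]$, to be chosen below. The observation $X_t$ is constant. The behavior policy chooses action $1$ with probability $1/L$ and action $0$ otherwise. The target always chooses action $1$. The experiment attached to $x$ has the following law.

- Under action $0$, the reward is $1/2$ and the next state is drawn from $\nu P$.
- Under action $1$, with probability $1-\kappa$, the reward is $1/2$ and the state moves by $P$.
- Under action $1$, with probability $\kappa$, a *reading* occurs. The reward is Bernoulli with mean $1/2+r(S_t)/4$, and the next state is drawn independently from $\nu P$.

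Use the same construction for $x'$. The target kernel is $(1-\kappa)P+\kappa\,\nu P$, as Definition 2 requires. With $\chi=(1-\kappa)/L$, the behavior kernel is $\chi P+(1-\chi)\nu P$, which is contracting. To start it in stationarity, draw an age $J_1$ with $\Pr(J_1=j)=(1-\chi)\chi^j$ and then draw $S_1\sim\nu P^{J_1+1}$.

2. *Relative entropy.* Let $J_t$ count the moves by $P$ since the last draw from $\nu P$. Each $J_t$ has the law of $J_1$. Reveal $J_1$, the actions and the reading times, whose joint law is the same in both experiments.

Conditionally on these variables, distinct readings lie in distinct regeneration cycles. Their rewards are therefore independent. A reading at age $j$ has mean $1/2+m_{j+1}/4\in[1/2,3/4]$. On this range, Bernoulli relative entropy is at most $16/3$ times the squared difference of means. The relative entropy of the observed laws is thus at most

$$
T\,\frac\kappa L\sum_{j\ge0}(1-\chi)\chi^j\,\frac{D_{j+1}^2}{3}\le\frac{T\kappa}3\sum_{k\ge1}L^{-k}D_k^2\le\frac\kappa3 .
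$$

3. *Separation.* The target stationary law is $\kappa\sum_{j\ge0}(1-\kappa)^j\nu P^{j+1}$, and the mean reward function is $1/2+\kappa r/4$. The two values therefore differ by $\kappa|g(\kappa)|/4$, where

$$
g(\kappa)=D_\infty+\kappa\sum_{j\ge0}(1-\kappa)^j(D_{j+1}-D_\infty).
$$

Contraction gives $|D_k-D_\infty|\le2\alpha^k$. Keep only the terms with $j<n=\lceil t_0\log T\rceil$. The result is a polynomial $p$ of degree at most $n$, with $p(0)=D_\infty$ and $|g-p|\le2/T$ on $(0,1]$.

Let $p_*=\max_{[0,\kappa_T]}|p|\ge\omega/2$. Markov's polynomial inequality gives $|p'|\le2n^2p_*/\kappa_T$ on this interval. Choose $\kappa$ to be the larger of a maximizer of $|p|$ and $\kappa_T/(4n^2)$. Then $|p(\kappa)|\ge p_*/2$. By (2), for large $T$,

$$
|g(\kappa)|\ge\omega/4-2/T\ge\omega/8 .
$$

Since $\kappa\ge\kappa_T/(4n^2)$, the separation bound follows. ∎

We combine such pairs with Pinsker's inequality and the two-point bound [Tsybakov, 2009, Chapter 2]. If two observed laws are within total variation $1/2$ and their values differ by $\Delta$, every estimator has risk at least $\Delta^2/16$ under one of them.

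### A.4 Dominated perturbations

The next lemma is used only for Proposition 1.

**Lemma 6** (Dominated parts add countably many points). *Let $P_n=N_n+U_n$ be contracting kernels, with $N_n\ge0$ and $U_n$ $M$-dominated. Suppose $\phi_{P_n}\to\phi$ uniformly. Let $\Omega$ be a connected open set containing $\{|z|>1\}$. Suppose that on each compact subset of $\Omega$, for all large $n$, the resolvents $V_n(z)=(z-N_n)^{-1}$ on bounded functions exist and are uniformly bounded in the supremum norm. Then $\phi$ has at most countably many zeros in $\Omega$.*

*Proof.* 1. *Reduction to a Hilbert space.* Let $\mu_n$ dominate $U_n$. Factor $U_n=\Gamma_n\iota_n$, where $\iota_n$ maps bounded functions into $L^2(\mu_n)$ and $\Gamma_nf(s)=\int f\,dU_n(s,\cdot)$. The map $\Gamma_n$ from $L^2(\mu_n)$ to bounded functions has norm at most $M$.

Any bounded linear map $\Gamma$ between these spaces satisfies $\sum_j|\Gamma e_j(s)|^2\le\|\Gamma\|^2$ for an orthonormal basis $(e_j)$. Integrating gives $\|\iota_n\Gamma\|_{\rm HS}\le\|\Gamma\|$. Hence $W_n(z)=\iota_nV_n(z)\Gamma_n$ is holomorphic and locally uniformly bounded in Hilbert–Schmidt norm. Whenever $I-W_n(z)$ is invertible,

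$$
(z-P_n)^{-1}=V_n+V_n\Gamma_n(I-W_n)^{-1}\iota_nV_n. \tag{6}
$$

2. *Determinants.* The regularized determinant $\det_2(I-W)$ is holomorphic in $W$ and is nonzero exactly when $I-W$ is invertible. It satisfies

$$
|{\det}_2(I-W)|\le e^{\|W\|_{\rm HS}^2/2},\qquad|{\det}_2(I-W)|\,\|(I-W)^{-1}\|\le e^{(1+\|W\|_{\rm HS}^2)/2},
$$

and it tends to $1$ uniformly as $\|W\|_{\rm HS}\to0$ [Dunford and Schwartz, 1963, §XI.6; Simon, 2005, Chapter 9].

By Montel's theorem, a subsequence of $\det_2(I-W_n(z))$ converges locally uniformly on $\Omega$. The limit is not identically zero, since $\|W_n(z)\|_{\rm HS}\le M/(|z|-1)$ for $|z|>1$. It therefore has countably many zeros.

At any other point $z\ne1$ of $\Omega$, the second inequality and (6) bound $(z-P_n)^{-1}$ along the tail of the subsequence. This inverse preserves constants, so it is uniformly bounded on $\mathcal B$ as well. Thus $z$ is not a zero of $\phi$. ∎

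**Verification scope.** The proofs are conventional and have not been machine-checked. Their external inputs are the classical results named where they are used. No proof depends on a theorem of Hu and Wager [2023] or CausalSmith [2026].

## B Proofs of the main results

**Proof of Theorem 2.** The lower bound follows from Lemma 5 with $\mathcal P'=\mathcal P$ and the two-point bound.

For the upper bound, let the experiment lie in $\mathcal M_T(\mathcal P_0)$ for any dynamics class $\mathcal P_0$, and run Algorithm 1 with $\mathcal P$. On $\mathcal G$, every feasible $x$ satisfies

$$
\sum_{k\ge0}L^{-k/2}|m_k(x)-\bar m_k|\le2\epsilon_T+\sum_{k>k_T}L^{-k/2}\le3\epsilon_T
$$

for large $T$. By (2),

$$
|\theta(x)-\theta|\le3\log^4T\ \ \omega(T^{-1/2};\mathcal P_0^{\kappa_T},\mathcal P^{\kappa_T}). \tag{7}
$$

If $\mathcal P_0\subset\mathcal P$, then $\bar x$ is itself feasible on $\mathcal G$. In that case $\theta\in I_T$, and (7) bounds the distance from $\theta$ to every point of $I_T$. Now take $\mathcal P_0=\mathcal P$. The complement of $\mathcal G$ contributes at most $1/T$ to the risk, which is absorbed by (2). ∎

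**Proof of Theorem 1.** Let $0<\gamma<\beta(\mathcal P)$. For large $T$, $\kappa_T$ is smaller than the $\kappa$ of Lemma 2. Theorem 2 then gives $R_T(\mathcal P)\le CT^{-\gamma}\log^8T$.

For any $E,E'\in\Sigma(\mathcal P)$, Theorem 2 and Lemma 3 give

$$
R_T(\mathcal P)\ge c\,T^{-h(E\cup E')}/\log^{10}T .
$$

Let $\gamma$ increase to $\beta(\mathcal P)$, and take the infimum over the pair. ∎

**Proof of Theorem 3.**

1. *The capacity criterion.* By Kakutani's theorem, planar Brownian motion started outside a compact set $F$ avoids it almost surely if and only if $F$ has zero logarithmic capacity [Mörters and Peres, 2010, Chapter 8].

For $F\subset\{|z|\le\alpha\}$, this is equivalent to $h(F)=1$. Indeed, the probability of hitting $F$ before the outer circle is nonnegative and harmonic on $\alpha<|z|<\sqrt L$. If it vanishes at $1$, it vanishes on the unit circle. The strong Markov property then shows that $F$ is never hit. A union of two sets that are never hit is never hit, so Theorem 1 gives the equivalence in (i).

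2. *An oracle inequality for Algorithm 2.* Identify $q\in\mathcal Q_n$ with the polynomial $\sum_iq_iz^i$. Suppose that some $n_*\le k_T/2$ and $q\in\mathcal Q_{n_*}$ satisfy

$$
\|q(P_e)\|\le T^{-1/2}. \tag{8}
$$

The function $v=q(P_e)r_e-\theta$ has stationary mean zero, so (1) gives $\|v\|_\infty\le T^{-1/2}$. For $n_*\le j\le k_T/2$, padding with zeros places $q$ in $\mathcal Q_j$. For every $q'\in\mathcal Q_j$,

$$
\Bigl|\sum_{i,l}q_iq'_l\hat m_{i+l}-\theta\Bigr|\le|\hat\nu\,q'(P_e)v|+B^{2j}L^{2j}\xi\le\Lambda^j\eta,\qquad\eta=T^{-1/2}+\xi .
$$

The payoff is symmetric, so either player may use $q$. Hence $|\hat\theta_j-\theta|\le\Lambda^j\eta$ for all these $j$.

Let $(\hat y,\hat n)$ be the selected minimizer. Then

$$
\Psi(\hat y,\hat n)\le\Psi(\theta,n_*)\le2\Lambda^{n_*}\eta .
$$

Put $j=\max(\hat n,n_*)$. We have $\Lambda^{\hat n}\le\sqrt T\,\Psi(\hat y,\hat n)$ and $\sqrt T\eta\ge1$, so $\Lambda^j\le2\Lambda^{n_*}\sqrt T\eta$. Comparing both $\hat y$ and $\theta$ with $\hat\theta_j$ gives

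$$
|\hat y-\theta|\le\Lambda^{j-\hat n}\Psi(\hat y,\hat n)+\Lambda^j\eta\le4\Lambda^{2n_*}\sqrt T\,\eta^2 .
$$

By (5),

$$
\mathbb E(\hat y-\theta)^2\le C\Lambda^{4n_*}/T. \tag{9}
$$

To apply this bound, note that a real polynomial $p$ of degree $n$ with all zeros in $|z|\le\alpha$ has $p/p(1)\in\mathcal Q_n$.

3. *Uniformly algebraic classes.* On $\mathcal B$, the kernel $P_e$ is a scalar multiple of a member of $\mathcal P$. Its minimal polynomial is therefore real, has degree at most $d$, and has its zeros in $|z|\le\alpha$. So (8) holds with $n_*\le d$, and (9) gives risk $O(T^{-1})$.

4. *Classes of zero capacity.* Fix $\rho\in(0,1-\alpha)$ and $\phi\in\Phi(\mathcal P)$, with zero set $E$. Capacity equals the Chebyshev constant [Ransford, 1995, §5.5]. Hence some monic $p$ of degree $d\ge1$ has $|p|<\rho^d$ on $E$.

Projecting its zeros onto $|z|\le\alpha$ preserves this bound. Multiplying by the conjugate polynomial, and doubling $d$, makes $p$ real. After decreasing $\rho$ slightly, the level set $\{|p|=\rho^d\}$ is a smooth contour.

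By the maximum principle, $Z=\{|p|\ge\rho^d\}$ is connected. Lemma 1 and the Cauchy integral over $\partial Z$ give

$$
\|p(Q)^j\|\le C\rho^{dj}\qquad(j\ge1)
$$

for all $Q$ with $\phi_Q$ in a neighborhood of $\phi$. Since $p(1)\ge(1-\alpha)^d$, a suitable power of $p/p(1)$ satisfies (8) with

$$
n_*\le\frac{\log T}{2\log((1-\alpha)/\rho)}+O(1).
$$

The covering principle makes this uniform over $\mathcal P^{\kappa_T}$ for large $T$. As $\rho$ is arbitrary, we may take $n_*=o(\log T)$. Then (9) gives risk $T^{-1+o(1)}$.

5. *Initial laws of high degree.* Suppose now that $\mathcal P$ is not uniformly algebraic. For $P\in\mathcal P$ and a signed measure $\sigma$ of total mass zero, let $\deg\sigma$ be the least degree of a nonzero real polynomial with $\sigma p(P)=0$. Set it to infinity if there is none. We claim that $\deg(\nu-\pi_P)$ is unbounded over $P$ and probability laws $\nu$.

Suppose it were always at most $d$. Every $\sigma$ is a multiple of $(\nu_1-\pi_P)-(\nu_2-\pi_P)$, so $\deg\sigma\le2d$. We now use the argument of Kaplansky [1954]. Any two such measures generate a finite-dimensional invariant space. That space contains a vector whose minimal polynomial is the least common multiple of theirs. The minimal polynomial of a measure of maximal degree therefore annihilates every $\sigma$, and so it annihilates $P$ on $\mathcal B$. This contradicts the assumption on $\mathcal P$.

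6. *High degree forces a large variance bound.* Fix $P$, $\nu$ and $V>0$. Suppose that every bounded real $f$ satisfies

$$
(\pi_Pf)^2\le V\sum_{k\ge0}L^{-k}(\nu P^kf)^2. \tag{10}
$$

The Riesz representation theorem gives real $q_k$ with $\sum_kq_k^2L^k\le V$ and $\pi_P=\sum_kq_k\nu P^k$. The function $q(z)=\sum_kq_kz^k$ is holomorphic on $|z|<\sqrt L$. It satisfies $q(1)=1$ and $(\nu-\pi_P)q(P)=0$.

Write $q=p\tilde q$, where the polynomial $p$ collects the zeros of $q$ in $|z|\le\alpha$. The power series of $1/\tilde q$ has radius greater than $\alpha$, so $\tilde q(P)$ is invertible on measures of mass zero. Hence $(\nu-\pi_P)p(P)=0$, and $\deg p\ge\deg(\nu-\pi_P)$.

On the circle $|z|=L^{1/4}$, the Cauchy–Schwarz inequality gives $|q|\le C\sqrt V$. For this disk, the Blaschke factor of any zero in $|z|\le\alpha$ has modulus at most some $\vartheta=\vartheta(\alpha,L)<1$ at the point $1$. Consequently

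$$
1=q(1)\le C\sqrt V\,\vartheta^{\deg(\nu-\pi_P)} .
$$

By step 5, for each $V$ inequality (10) must fail for some $P$ and $\nu$. We obtain a bounded real $f$ with

$$
\pi_Pf=1,\qquad\sum_kL^{-k}(\nu P^kf)^2<1/V .
$$

7. *Testing without restarts.* Use the policies and constant observation of Lemma 5. Action $0$ gives reward $1/2$ and draws the next state from $\nu$. Action $1$ moves the state by $P$ and independently gives a Bernoulli reward with mean $(1+\delta f(S_t))/2$. Thus $P_e=P$. Compare $\delta=\frac14\sqrt{V/T}$ with $\delta=0$; the values differ by $\delta/2$.

Start in stationarity and reveal the initial age. Every age $J_t$, counted from the last draw from $\nu$, has $\Pr(J_t=j)\le L^{-j}$. At age $j$, at most $j$ rewards have been seen in the current cycle. Each has likelihood between $1-\delta\|f\|_\infty$ and $1+\delta\|f\|_\infty$ relative to a fair coin. The conditional law of $S_t$ is therefore within total variation $2j\delta\|f\|_\infty$ of $\nu P^j$. The conditional mean of $f(S_t)$ is within $4j\delta\|f\|_\infty^2$ of $\nu P^jf$.

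A Bernoulli law with mean $(1+u)/2$ has relative entropy at most $u^2$ from a fair coin. By the chain rule, the relative entropy between the two experiments is at most

$$
2T\delta^2\sum_{j\ge0}L^{-j}\bigl[(\nu P^jf)^2+16j^2\delta^2\|f\|_\infty^4\bigr]\le\tfrac18+o(1).
$$

The two-point bound gives $\liminf_TTR_T(\mathcal P)\ge V/1024$. Since $V$ is arbitrary, (ii) follows. ∎

**Proof of Theorem 4.**

1. *Intervals.* Coverage holds on $\mathcal G$. The length bound follows from (7), Lemma 2 and $\Pr(\mathcal G^c)\le1/T$.

For the converse, apply Lemma 5 to $(\mathcal P_0,\mathcal P)$. The two observed laws are within total variation $o(1)$. Under the first experiment, an honest interval therefore contains both values with probability at least $1/3-o(1)$. By Lemma 3, these values differ by at least $T^{-\beta(\mathcal P_0,\mathcal P)/2-o(1)}$.

2. *Necessity in (ii).* Apply Lemmas 3 and 5 to $(\mathcal P_i,\mathcal P_j)$. For any estimator, the larger of the two maximal risks is at least $T^{-\beta(\mathcal P_i,\mathcal P_j)-o(1)}$. This gives the stated inequality.

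3. *Sufficiency in (ii).* Fix $n$ and run Algorithm 1 for $\mathcal P_1,\dots,\mathcal P_n$. Among the classes with a feasible realization, choose one with the largest $\gamma_j$ and output its midpoint. Output $1/2$ if there is none.

Let the experiment lie in $\mathcal M_T(\mathcal P_i)$ with $i\le n$. On $\mathcal G$, class $i$ is feasible, so the chosen class has $\gamma_j\ge\gamma_i$. The hypothesis then gives $\beta(\mathcal P_i,\mathcal P_j)\ge\gamma_i$. By (7) and Lemma 2, the risk is at most $T^{-\gamma_i+o(1)}+T^{-1}$.

Choose increasing $T_n$ such that this bound is at most $T^{-\gamma_i+1/n}$ for all $i\le n$ and $T\ge T_n$. Use the $n$th procedure when $T_n\le T<T_{n+1}$. ∎

**Proof of Proposition 1.**

1. *Closure.* A restart with probability $u$ multiplies $N$ and $\ell$ by $1-u$. It replaces $U$ by $(1-u)U+u\,\nu P$, which is at most $M[(1-u)\mu+u\,\nu P]$. All four classes are therefore closed under restarts.

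2. *Disks.* Since $\log|z|$ is harmonic, both the disk and the circle of radius $a$ have escape probability

$$
\frac{\log(1/a)}{\log(1/a)+\zeta/2}.
$$

On $n$ states, move one step around a cycle with probability $a$, and otherwise draw a uniform state. On $\mathcal B$ this kernel has eigenvalues $ae^{2\pi ij/n}$ for $0<j<n$. A limit spectrum of this sequence therefore contains the circle of radius $a$.

Taking $a=\alpha$ proves (a). For (b), Lemma 6 with $\Omega=\{|z|>a\}$ shows that every limit spectrum lies in the disk of radius $a$, apart from a countable set. Brownian motion avoids countable sets, which proves (b).

3. *Holding probabilities.* In (c), $N$ is multiplication by $\ell$, so Lemma 6 applies with $\Omega=\mathbb C\setminus[0,a]$. The exponent is thus at least $h([0,a])$.

For a compact interval $H\subset[0,\alpha]$, define on $H\times\{0,1\}$

$$
P_H((\lambda,i),\cdot)=\lambda\,\delta_{(\lambda,i)}+(1-\lambda)\mu,
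$$

where $\mu$ is uniform. This kernel is contracting. Each $\lambda\in H$ is an eigenvalue, with eigenfunction $\mathbf 1_{\{(\lambda,0)\}}-\mathbf 1_{\{(\lambda,1)\}}$. By Lemma 6, the rest of its limit spectrum is countable. Taking $H=[0,a]$ completes (c).

For (d), take a sequence defining a limit spectrum, and pass to a subsequence along which the $d$ holding values converge. Apply Lemma 6 on the complement of their limits. The limit spectrum is countable, so the exponent is one. ∎
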